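# The oracle complexity of quasilinear split feasibility problems at high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of Yen, Huyen and Muu: find a solution $x$ of an equilibrium problem on $K\subset\mathbb R^n$ such that $F(x)$ lies in a box of $\mathbb R^m$, where $F$ has quasilinear components. We assume that $K$ is compact, that the equilibrium set is convex and known, and that the components have nonzero gradients. We count the queries to $F$ needed for relative accuracy $\varepsilon$, in the worst case over all data including $K$. If a query returns the most violated components and their gradients, this number is
$$(1+o(1))\,\frac{n\ln(1/\varepsilon)}{\ln(n/m)}$$
as $n/m\to\infty$ and $\ln(1/\varepsilon)/\ln n\to\infty$. If a query returns all values and gradients and $m=o(n/\ln n)$, the denominator becomes $\ln n$. The upper bounds are attained deterministically and improve on the center of gravity method by an unbounded factor. The lower bounds hold for randomized algorithms.

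**Keywords** Nonlinear split feasibility · Quasilinear function · Oracle complexity · Lower bound · Cutting planes

## 1 Introduction

The split feasibility problem of Censor and Elfving [3] asks for a point of one convex set whose image under a linear map lies in another. Yen, Huyen and Muu [15] considered the nonlinear version
$$\text{Find } z\in K \text{ such that } f(z,u)\ge 0\quad\forall u\in K \ \text{ and }\ F(z)\in Q. \tag{NSEP}$$
Here $Q=Q_1\times\dots\times Q_m$ is a product of intervals, and each component $F_i$ is quasilinear, that is, both quasiconvex and quasiconcave. Their algorithm alternates subgradient steps for $f$ with normalized gradient steps for the residual
$$p(x)=\max_i \operatorname{dist}(F_i(x),Q_i)^2 .$$
For paramonotone $f$ they prove convergence, without a rate, to a solution or to an equilibrium that is stationary for $p$. Their proof uses quasilinearity only to make $p$ quasiconvex. This leaves open how fast any method can be, and whether quasilinearity offers more than the quasiconvexity of $p$.

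For quasiconvex problems, subgradient methods have complexity bounds polynomial in $1/\varepsilon$ [7,8]. At high accuracy the benchmark is the center of gravity method [6,9,11], which uses $O(n\ln(1/\varepsilon))$ queries. This order is optimal for general convex constraints given by a separation oracle, even for randomized methods; see [10,12], and [2] for convex minimization. Those lower bounds do not apply when all cuts come from a few quasilinear functions. The structure of quasilinear functions with nonzero gradients, also called pseudolinear, is described in [4,14]. We know of no earlier improvement of the order $n\ln(1/\varepsilon)$ for this class on general domains, and of no matching lower bound, even for $m=1$.

The purpose of this paper is to determine the complexity at high accuracy, including its leading constant. We take $K$ compact and the gradients nonzero, regard the convex equilibrium set as known, and count only queries to $F$. With the information used in [15], the worst-case complexity is
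$$\Theta\!\left(\frac{n\ln(1/\varepsilon)}{\ln(2+n/m)}\right)$$
for all $n\ge2$, $m\ge1$ and $\varepsilon\le n^{-c}$, where $c$ is an absolute constant. The implied constant tends to $1$ when $n/m$ and $\ln(1/\varepsilon)/\ln n$ tend to infinity. In this regime, if also $m=o(n/\ln n)$, access to the whole Jacobian changes the denominator to $\ln n$.

The gain has a geometric reason. Level hyperplanes of a quasilinear function do not cross inside $K$. After scaling, two successive cuts therefore differ by a nonnegative affine function, and such a function is rarely small under a log-concave measure. For the lower bound we construct a self-similar convex set with a tree of nested caps, on which no more can be gained to leading order.

Section 2 collects three preliminary lemmas. Section 3 describes the oracle model and the algorithm. Section 4 constructs the hard instances, and Sect. 5 combines the two bounds.

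## 2 Preliminaries

We write $t_+=\max\{t,0\}$ and $[q]=\{1,\dots,q\}$. The word formed by the first $t$ letters of a word $\sigma$ is $\sigma|t$.

The first two lemmas are classical; see [4] and [1], respectively. We include their short proofs.

**Lemma 1** *Let $G$ be continuously differentiable and quasilinear on an open convex set $U$. If $x,y\in U$ and $\nabla G(x)\ne0$, then $G(y)-G(x)$ and $\langle\nabla G(x),y-x\rangle$ have the same sign.*

*Proof* By quasiconvexity, $G(y)\le G(x)$ implies $\langle\nabla G(x),y-x\rangle\le0$. If $G(y)<G(x)$, apply this to $y+t\nabla G(x)$ with small $t>0$ to get a strict inequality. The same statements for $-G$ complete the proof. □

**Lemma 2** *Let $X$ be a positive random variable with mean $1$ whose tail $H(t)=\Pr(X>t)$ is log-concave. Then $\mathbb E e^{-sX}\le 1/(1+s)$ for $s>0$, and $\Pr(X>b)\le e^{1-b}$ for $b\ge1$.*

*Proof* The function $\ln H(t)+t$ is concave and vanishes at $0$, and both $H(t)$ and $e^{-t}$ have integral $1$ over $[0,\infty)$. Hence there is a finite $t_0$ such that, almost everywhere, $H(t)\ge e^{-t}$ for $t<t_0$ and $H(t)\le e^{-t}$ for $t>t_0$. For a convex Lipschitz function $\varphi$ on $[0,\infty)$ with right derivative $\varphi'$,
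$$\mathbb E\varphi(X)-\int_0^\infty\varphi(t)e^{-t}dt=\int_0^\infty(\varphi'(t)-\varphi'(t_0))(H(t)-e^{-t})\,dt\le0 .$$
Take $\varphi(t)=e^{-st}$ and $\varphi(t)=(t-b+1)_+$. □

The next lemma takes the place of Grünbaum's inequality [6] in our analysis.

**Lemma 3** *Let $\mu$ be a probability measure with a log-concave density and barycenter $x$. Let $\ell,\ell'$ be affine functions such that $\ell'(x)=0$ and, $\mu$-almost everywhere, $\ell>0$ and $\ell'\le\ell$. Then for $s\ge1$,*
$$\int(\ell'_+/\ell)^s\,d\mu\le\frac{2+\ln s}{s}.$$

*Proof* Scale both functions so that $\ell(x)=1$, and put $h=\ell-\ell'$. Both $\ell$ and $h$ are affine, nonnegative almost everywhere and of mean $1$. They are therefore positive almost everywhere. Their tails are log-concave because $\mu$ is a log-concave measure, by Prékopa's theorem [13].

The integrand equals $(1-h/\ell)_+^s$. It is at most $1$, and it is at most $e^{-sh/b}$ where $\ell\le b$. By Lemma 2 the integral is at most $b/s+e^{1-b}$. Take $b=1+\ln s$. □

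## 3 Algorithm and its complexity analysis

Let $C$ be the solution set of the equilibrium problem in (NSEP). We make the following assumptions.

(B1) $K$ is compact and convex, $C$ is closed and convex, and (NSEP) has a solution.

(B2) Each $Q_i$ is a closed interval, possibly unbounded.

(B3) Each $F_i$ is continuously differentiable and quasilinear on an open convex set containing $K$, and $\nabla F_i\neq0$ on $K$.

(B4) $\|\nabla F_i(x)\|\operatorname{diam}K\le1$ for all $x\in K$ and all $i$.

Under assumptions (A3)–(A4) of [15], Minty's lemma gives $C=\{x\in K: f(y,x)\le0\ \forall y\in K\}$, which is closed and convex. Assumption (B4) fixes the scale of $F$. Thus our additional restrictions are the compactness of $K$ and the nonzero gradients.

An *$\varepsilon$-solution* is a point $x\in C$ with $p(x)\le\varepsilon^2$. Let $I(x)$ be the set of indices attaining the maximum in $p(x)$. An algorithm knows $K,f,Q,\varepsilon$ and has unlimited computing power. It learns about $F$ by querying points $x\in K$ with one of two oracles.

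- The *residual oracle* returns $I(x)$ and the pairs $(F_i(x),\nabla F_i(x))$ for $i\in I(x)$.
- The *Jacobian oracle* returns these pairs for all $i$.

An iteration of the algorithm in [15] needs one residual query. For $m=1$ both oracles are the usual first-order oracle.

**Definition 1** $N^{\rm det}_{\rm res}(n,m,\varepsilon)$ is the least $N$ such that, for every $(K,f,Q)$, some deterministic algorithm finds an $\varepsilon$-solution with at most $N$ residual queries whenever (B1)–(B4) hold. The number $N^{\rm ran}_{\rm res}$ is defined in the same way for randomized algorithms that succeed with probability at least $1/2$ on each instance. The numbers $N^{\rm det}_{\rm jac}$ and $N^{\rm ran}_{\rm jac}$ refer to the Jacobian oracle.

**Remark 1** Without the condition $\nabla F_i\ne0$, a standard example excludes any bound logarithmic in $1/\varepsilon$ when $n\ge2$. On the ball of radius $1/2$ about the origin, let $Q=(-\infty,0]$ and $F(x)=\varphi(\langle a,x\rangle)$ with $\|a\|=1$. Take $\varphi$ smooth, nonincreasing and $1$-Lipschitz, with $\varphi=2\varepsilon$ on $(-\infty,\frac12-3\varepsilon]$ and $\varphi(\frac12)=0$. Then $F$ is constant outside a cap of depth $3\varepsilon$. For small $\varepsilon$ there are $(c_0/\varepsilon)^{(n-1)/2}$ disjoint caps of this depth to search, where $c_0>0$ is a constant.

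Let $G_j$, $j\in J$, be the functions $F_i-\sup Q_i$ and $\inf Q_i-F_i$ that correspond to finite endpoints. Then $|J|\le2m$, and $x\in C$ is an $\varepsilon$-solution exactly when $G_j(x)\le\varepsilon$ for all $j$. We may assume that $J\neq\emptyset$ and $\dim C\ge1$. Volumes and integrals are taken in the affine hull of $C$.

We maintain affine functions $\ell_j$, initially equal to $1$, and exponents $s_j>0$. They define
$$w(y)=\prod_{j\in J}\ell_j(y)_+^{\,s_j}\quad(y\in C),\qquad Z=\frac1{\operatorname{vol}C}\int_Cw .$$
Let $\mu$ be the probability measure on $C$ with density proportional to $w$, and let $x$ be its barycenter. If $G_j(x)>\varepsilon$, to *cut $j$* means to replace $\ell_j$ by $\lambda g$, where
$$g(y)=\langle\nabla G_j(x),x-y\rangle,\qquad \lambda=\max\{t\ge0: tg\le\ell_j\text{ on }C\}. \tag{1}$$
In particular, $\ell_j\le1$ on $C$ at all times.

**Algorithm 1.** Choose $s\ge4$.

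*Step 0:* Set $\ell_j\equiv1$ and $s_j=s$ for all $j$.

*Iteration:* Query the residual oracle at the barycenter $x$ of $\mu$. If $p(x)\le\varepsilon^2$, return $x$. Otherwise the answer supplies an index $j$ with $G_j(x)>\varepsilon$ and the gradient $\nabla G_j(x)$. Cut $j$ and repeat.

The following lemma also allows several cuts at one point, and changes of the exponents between queries.

**Lemma 4** *Let $0<\varepsilon\le1/n$, and suppose that $\sum_js_j\le P\le n$ at all times. Then every cut is well defined, and $Z\ge(\varepsilon/2)^{n+3P}$ at all times.*

*Proof* Fix a solution $z$ and put $S=(1-\frac\varepsilon2)z+\frac\varepsilon2C$. By (B4), $G_j\le\varepsilon/2$ on $S$. We show by induction that each index $j$ that has been cut satisfies:

(a) on $C$, $\ell_j$ has the sign of $c_j-G_j$ for some $c_j>\varepsilon$;

(b) $\min_C\ell_j\le-\varepsilon/(4n)$.

*Step 1: These properties imply the bound on $Z$.* Suppose $j$ has been cut. Let $y\in S$, and let $u$ minimize $\ell_j$ on $C$. At the point $(1-\frac\varepsilon2)y+\frac\varepsilon2u$ we have $G_j\le\varepsilon$, hence $\ell_j>0$. Therefore
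$$\ell_j(y)\ge\frac{\varepsilon^2}{8n}\ge(\varepsilon/2)^3 .$$
This also holds if $j$ has not been cut. Integrating over $S$ gives the bound on $Z$. Thus $\mu$ exists, and the convex set $D=\{y\in C:w(y)>0\}$ contains both $S$ and the barycenter $x$.

*Step 2: A new cut is well defined and satisfies (a).* By Lemma 1, $g(z)>0$. If $y\in C$ and $g(y)\ge0$, then $G_j(y)\le G_j(x)$. Since $\ell_j(x)>0$, property (a) gives $\ell_j(y)>0$. This conclusion is trivial at the first cut of $j$. Hence
$$\min\{\ell_j(y):y\in C,\ g(y)\ge0\}>0 .$$
The point $z$ is a Slater point for this program, so there is a multiplier $\lambda_0\ge0$ with $\ell_j-\lambda_0g>0$ on $C$. By compactness, some $t>\lambda_0$ is admissible in (1). The admissible values form a closed set bounded by $\ell_j(z)/g(z)$. Thus $\lambda$ exists and is positive. Lemma 1 gives (a) with $c_j=G_j(x)$.

*Step 3: A new cut satisfies (b).* Since $\ell_j$ can only decrease on $C$, it suffices to consider the first cut of $j$. Then $\ell'=\lambda g$ has maximum $1$ on $C$. As $\ell'(z)>0$, some $y\in S$ has $\ell'(y)\ge\varepsilon/2$. Put $a=-\min_C\ell'$. The function $\varphi=\ell'+a$ is nonnegative on $C$ and has mean $a$ under the measure $\mu$ before the cut.

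For $u\in D$ and $0<t<1$ we have $w(ty+(1-t)u)\ge(1-t)^Pw(u)$. Consequently
$$\mu\{\varphi\ge t\varphi(y)\}\ge\mu(ty+(1-t)D)\ge(1-t)^{2n}.$$
Integration in $t$ gives $a\ge(\ell'(y)+a)/(2n+1)$, so $a\ge\varepsilon/(4n)$. □

**Theorem 1** *Let $n\ge2$, $0<\varepsilon\le1/n$ and $s\ge4$. Put $\delta=\ln\frac{s}{2+\ln s}>0$.*

(i) *If $2ms\le n$, then Algorithm 1 gives*
$$N^{\rm det}_{\rm res}(n,m,\varepsilon)\le1+\frac{(n+6ms)\ln(2/\varepsilon)}{\delta}.$$

(ii) *If $P:=s(1+\ln 2m)\le n$, then*
$$N^{\rm det}_{\rm jac}(n,m,\varepsilon)\le1+\frac{(n+3P)\ln(2/\varepsilon)}{\delta}+2m\big(3+\log_2(1/\varepsilon)\big).$$

*Proof* (i) A cut that replaces $\ell_j$ by $\ell_j'$ multiplies $Z$ by $\int((\ell_j')_+/\ell_j)^sd\mu$. This factor is at most $e^{-\delta}$ by Lemma 3. Initially $Z=1$, so Lemma 4 with $P=2ms$ bounds the number of cuts.

(ii) We use two phases.

*Step 1: Find, for each $j$, a point $y_j\in C$ with $G_j(y_j)\le\varepsilon$.* Let $A$ be the set of indices for which no such point is known. Initially $A=J$ and $s_j=s/|A|$. While $A\ne\emptyset$, query the barycenter $x$ and proceed as follows.

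- If some $j\in A$ have $G_j(x)\le\varepsilon$, set $y_j=x$ for these indices and remove them from $A$, freezing their $\ell_j$ and $s_j$. Reset $s_j=s/|A|$ for the remaining indices.
- Otherwise, cut every $j\in A$.

The first case occurs at most $2m$ times. It does not increase $Z$, because the exponents increase and $\ell_j\le1$. In the second case, Hölder's inequality and Lemma 3 show that $Z$ is multiplied by
$$\int\prod_{j\in A}\Big(\frac{(\ell_j')_+}{\ell_j}\Big)^{s/|A|}d\mu\le\prod_{j\in A}\Big(\int\Big(\frac{(\ell_j')_+}{\ell_j}\Big)^{s}d\mu\Big)^{1/|A|}\le e^{-\delta}.$$
List the indices in $A$ first and then the others in reverse order of removal. The $i$th exponent in this list is at most $s/i$, so $\sum_js_j\le P$. By Lemma 4, the second case occurs at most $(n+3P)\ln(2/\varepsilon)/\delta$ times.

*Step 2: Find a common point.* Start with $C'=C$, and query any $x\in C'$. If $x$ is not an $\varepsilon$-solution, choose $j$ with $G_j(x)>\varepsilon$. Bisect $[y_j,x]$, keeping one endpoint with $G_j\le\varepsilon$ and one with $G_j>\varepsilon$. By (B4), after $\lceil\log_2(1/\varepsilon)\rceil$ queries the first endpoint $y$ satisfies $0<G_j(y)\le\varepsilon$. Replace $C'$ by
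$$\{u\in C':\langle\nabla G_j(y),u-y\rangle\le0\}=\{u\in C':G_j(u)\le G_j(y)\}.$$
This set contains every solution, and $G_j\le\varepsilon$ on it. After at most $2m$ repetitions, the next query is an $\varepsilon$-solution. Adding the counts proves (ii). □

## 4 Hard instances

Fix integers $k\ge1$ and $q\ge4$. We first encode $k$ successive choices among $q$ letters in $k+1$ coordinates. For $\alpha\in[q]^k$ we use the convention $\alpha|(k+1)=\alpha$.

**Lemma 5** *There are $B=B(k,q)\ge2$ and invertible affine maps $E_\alpha=(E_{\alpha,1},\dots,E_{\alpha,k+1})$ of $\mathbb R^{k+1}$, for $\alpha\in[q]^k$, with the following properties.*

(i) *$E_{\alpha,t}$ depends only on $t$ and $\alpha|t$. Its linear coefficients are nonnegative and its constant term is negative. The absolute values of all its coefficients sum to at most $B$.*

(ii) *The cell $\Gamma_\alpha=E_\alpha^{-1}([0,1]^{k+1})$ lies in $[\frac12,B]^{k+1}$.*

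(iii) *If $\alpha|t\ne\gamma|t$, then $E_{\alpha,t}\ge3$ on $\Gamma_\gamma$.*

*Proof* Put $W=q^k$, and let $\rho(\alpha)\in[W]$ be the lexicographic rank of $\alpha$. For a word $\beta$ of length between $1$ and $k$, the ranks of its extensions are the integers of an interval $[a,b]$ with $a,b\in[W]$. Define the affine function
$$L_\beta(\rho)=1+(W-\rho)^2-(\rho-a)(\rho-b)=1+W^2-ab-(2W-a-b)\rho .$$
For integers $\rho$ it is at least $1+(W-\rho)^2$ inside $[a,b]$, and at most $(W-\rho)^2$ outside.

Use coordinates $\xi_0,\dots,\xi_k$, and put
$$v_\gamma=\big(\rho(\gamma),L_{\gamma|1}(\rho(\gamma)),\dots,L_{\gamma|k}(\rho(\gamma))\big),$$
$$e_{\alpha,t}(\xi)=\xi_t-L_{\alpha|t}(\xi_0)\quad(1\le t\le k),\qquad e_{\alpha,k+1}(\xi)=We_{\alpha,k}(\xi)+\xi_0-\rho(\alpha).$$
All coordinates of $v_\gamma$ are at least $1$. For every $t\le k+1$, the value $e_{\alpha,t}(v_\gamma)$ is $0$ if $\alpha|t=\gamma|t$, and is at least $1$ otherwise. The coefficients have the signs required in (i). The map $e_\alpha$ is invertible: its last two components determine $\xi_0$, and its first $k$ components then determine $\xi_1,\dots,\xi_k$.

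Set $E_\alpha=\lambda e_\alpha$. As $\lambda\to\infty$, each cell $\Gamma_\gamma$ shrinks to $v_\gamma$. For large $\lambda\ge6$, all coordinates are at least $\frac12$ on every cell, and $e_{\alpha,t}\ge\frac12$ on $\Gamma_\gamma$ whenever $\alpha|t\ne\gamma|t$. Fix such a $\lambda$, and then take $B$ large enough. □

We now place $\nu\ge1$ copies side by side and iterate. Put $d=\nu(k+1)$ and $\Omega=[\frac12,B]^d$. A *round* is a word $u=\alpha_1\cdots\alpha_\nu$ of length $\nu k$. Applying $E_{\alpha_1},\dots,E_{\alpha_\nu}$ to the $\nu$ blocks of coordinates gives a map
$$E_u(\xi)=A_u\xi-b_u,$$
where $A_u\ge0$ and $b_u>0$ entrywise. Define a linear map of $\mathbb R^d\times\mathbb R$ by
$$M_u(x,\ell)=\Big(Bd\,h,\ \ell-\sum_{i=1}^dh_i\Big),\qquad\text{where } h=A_ux-\ell b_u. \tag{2}$$
For $\xi\in\Omega$ put
$$\Phi_u(\xi)=E_u^{-1}\Big(\frac{\xi}{Bd+\sum_i\xi_i}\Big).$$
The argument of $E_u^{-1}$ lies in $(0,1]^d$, so $\Phi_u(\Omega)\subset\Gamma_{\alpha_1}\times\dots\times\Gamma_{\alpha_\nu}\subset\Omega$. Substitution in (2) gives
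$$M_u(\Phi_u(\xi),1)=\kappa\cdot(\xi,1),\qquad\kappa=\frac{Bd}{Bd+\sum_i\xi_i}\in[\tfrac12,1]. \tag{3}$$

Call an infinite word $u_1u_2\cdots$ an *address* of $z$ if $z\in\Phi_{u_1}\circ\dots\circ\Phi_{u_R}(\Omega)$ for every $R$. These sets are compact and nested, so every infinite word is an address of some point. The pairs (address, point) form a closed subset of $[q]^{\mathbb N}\times\Omega$. Hence the set $X$ of points that have an address is compact, and so is
$$K_0=\operatorname{conv}X\subset\Omega .$$

Next we attach an affine function to each finite word. Given an infinite word $u_1u_2\cdots$ and $z\in\mathbb R^d$, apply $M_{u_1},M_{u_2},\dots$ successively to $(z,1)$. In each round, the vector $h$ in (2) has $k+1$ entries per block. Assign the $t$th entry of a block to its $t$th letter for $t<k$, and assign the sum of the last two entries to its $k$th letter.

Let $h_v(z)$ be the amount assigned to the last letter of a nonempty prefix $v$. It is affine in $z$, and by Lemma 5(i) it does not depend on the letters after $v$. Set
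$$\ell_\emptyset=1,\qquad\ell_{va}=\ell_v-h_{va}\quad(a\in[q]).$$
Thus $\ell_{u_1\cdots u_R}(z)$ is the last coordinate of $M_{u_R}\cdots M_{u_1}(z,1)$. The next lemma shows that the caps $K_0\cap\{\ell_v\ge0\}$ are nested along each branch of the tree of words, and that sibling caps are disjoint.

**Lemma 6** *For every finite word $v$, distinct letters $a,b$ and integer $R\ge1$:*

(i) *$h_{va}>0$ on $K_0$;*

(ii) *$\ell_{va}+\ell_{vb}<0$ on $K_0$;*

(iii) *if $|v|=R\nu k$, then $\ell_v(z_v)\ge2^{-R}$ for some $z_v\in K_0$;*

(iv) *if $|v|\le R\nu k$, then $\|\nabla\ell_v\|\le(B^2d)^R$.*

*Proof* It suffices to prove (i) and (ii) at a point $z\in X$. Let $\sigma$ be an address of $z$, and run the recursion (2) along an arbitrary infinite word $\tau$.

Suppose all completed rounds of $\tau$ agree with those of $\sigma$. By (3), the current state is $\ell\cdot(\xi,1)$ with $\ell>0$ and $\xi\in\Phi_u(\Omega)$, where $u$ is the next round of $\sigma$. Let $u'$ be the next round of $\tau$. By Lemma 5, each entry of $h=\ell E_{u'}(\xi)$ either equals the corresponding entry of $\ell E_u(\xi)$, which is positive, or is at least $3\ell$. So $h>0$.

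If $u'\neq u$, let $va$ be the prefix of $\tau$ that ends at its first disagreement with $\sigma$. Then $h_{va}(z)\ge3\ell$ by Lemma 5(iii), while $\ell_v(z)\le\ell$. Hence $h_{va}(z)>2\ell_v(z)$ and $\ell_{va}(z)<0$. This round therefore ends in a state $(x,\ell)$ with $x>0$ and $\ell<0$. From any such state, (2) gives $h>0$ and another state of the same kind, whatever the next round is.

This proves (i). It also shows that
$$h_{va}(z)>2\ell_v(z)\quad\text{whenever $va$ is not a prefix of $\sigma$},$$
since $\ell_v(z)<0$ once $v$ contains a disagreement. At least one of $va,vb$ is not a prefix of $\sigma$. Thus $h_{va}(z)+h_{vb}(z)>2\ell_v(z)$, which is (ii).

For (iii), take a point whose address starts with $v$ and apply (3) $R$ times.

For (iv), measure an affine function of $z$ by the sum of the absolute values of its coefficients. The coordinates of the initial state have size $1$. If the coordinates of a state have size at most $A$, then the entries of $h$ have size at most $BA$. The coordinates of the next state, and all functions $\ell_v$ within the round, then have size at most $\max\{B^2d,1+Bd\}A=B^2dA$. □

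We turn each chain of caps into a smooth function. Defining a quasilinear function implicitly through a family of affine functions is a familiar device in utility theory; see Dekel [5].

**Lemma 7** *Let $R\ge1$, $T=R\nu k$ and $0<\eta<2^{-R}/T$. There are an open convex set $U_0\supset K_0$, quasilinear functions $\psi_\sigma\in C^\infty(U_0)$ for $\sigma\in[q]^T$, and a map $\tau:K_0\to[q]^T$ with the following properties.*

(i) *$\psi_\sigma>0$ and $0<\|\nabla\psi_\sigma\|\le(B^2d)^R$ on $U_0$, and $\max_{K_0}\psi_\sigma\ge2^{-R}$.*

(ii) *If $\sigma$ first differs from $\tau(x)$ at position $t$, then $\psi_\sigma(x)<\eta T$, and $\psi_\sigma$ is determined near $x$ by $\sigma|t$.*

*Proof* Put $U_0=\{x:h_v(x)>0\text{ for }1\le|v|\le T\}$. Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$\Lambda_\sigma(\theta,x)=1-\sum_{t=1}^T\chi(\theta/\eta-t+1)\,h_{\sigma|t}(x).$$
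As a function of $x$, this equals $1$ for $\theta\le0$ and $\ell_\sigma$ for $\theta\ge\eta T$. For $\theta\in[(t-1)\eta,t\eta]$ it is a convex combination of $\ell_{\sigma|(t-1)}$ and $\ell_{\sigma|t}$.

On $U_0$ we have $\partial_\theta\Lambda_\sigma\le0$. Hence the equation $\theta=\Lambda_\sigma(\theta,x)$ has a unique solution $\psi_\sigma(x)$, which is positive. By the implicit function theorem, $\psi_\sigma$ is smooth and
$$\nabla\psi_\sigma=\frac{\nabla_x\Lambda_\sigma}{1-\partial_\theta\Lambda_\sigma}.$$
Lemma 6(iv) gives the upper bound on the gradient. The difference $\psi_\sigma(x)-\theta$ has the sign of $\Lambda_\sigma(\theta,x)-\theta$, which is affine in $x$. So $\psi_\sigma$ is quasilinear. Since $\ell_\sigma(z_\sigma)\ge2^{-R}>\eta T$, we have $\psi_\sigma(z_\sigma)=\ell_\sigma(z_\sigma)\ge2^{-R}$.

Since $\Lambda_\sigma(t\eta,\cdot)=\ell_{\sigma|t}$,
$$\ell_{\sigma|t}(x)<0\ \Longrightarrow\ \psi_\sigma(x)<t\eta. \tag{4}$$
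Let $\sigma'$ differ from $\sigma$ only in its last letter. Lemma 6(ii) and (4) give $\psi_\sigma(z_{\sigma'})<\eta T$, so $\psi_\sigma$ is not constant. If $\nabla\psi_\sigma(x)=0$, then $\Lambda_\sigma(\psi_\sigma(x),\cdot)$ would be identically equal to $\psi_\sigma(x)$, and $\psi_\sigma$ would be constant. This proves (i).

Define $\tau(x)$ letter by letter. After a prefix $v$, choose the letter $a$ with $\ell_{va}(x)\ge0$ if there is one, and choose $1$ otherwise. By Lemma 6(ii) there is at most one such letter. If $\sigma$ first differs from $\tau(x)$ at position $t$, then $\ell_{\sigma|t}<0$ near $x$, and (4) applies. For $\theta\le t\eta$ the function $\Lambda_\sigma$ involves only $\sigma|t$. This proves (ii). □

The last ingredient is a reduction to guessing a hidden word, in the spirit of Braun, Guzmán and Pokutta [2].

**Theorem 2** *Let $k,\nu,R,m\ge1$ and $q\ge4$ be integers. Put $d=\nu(k+1)$ and $B=B(k,q)$. Suppose that*
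$$md\le n,\qquad 0<\varepsilon\le\frac1{2B\sqrt n\,(2B^2d)^R}.$$
*Then for every $m'\ge m$,*
$$N^{\rm ran}_{\rm res}(n,m',\varepsilon)>(1-3/q)\,m\nu kR .$$
*If $m=1$, the same bound holds for $N^{\rm ran}_{\rm jac}(n,m',\varepsilon)$. The hard instances have $f\equiv0$, a map $F$ of class $C^\infty$, and a set $K$ that does not depend on $R$ or $\varepsilon$.*

*Proof* Additional components can be fixed linear functions with $Q_i=\mathbb R$. So it suffices to treat $m'=m$ and the residual oracle.

*Step 1: The instances.* Let $K=K_0^m\times[0,1]^{n-md}$, $f\equiv0$ and $Q=(-\infty,0]^m$. Then $C=K$ and $\operatorname{diam}K\le B\sqrt n$. Write $x^1,\dots,x^m\in K_0$ for the first $m$ parts of $x\in K$. Put
$$T=R\nu k,\quad\gamma=2^{-R},\quad\eta=\frac\gamma{2mT},\quad\Delta=B\sqrt n\,(B^2d)^R,\quad c_i=\gamma-(i-1)\eta T .$$
Then $\gamma=c_1>\dots>c_{m+1}=\gamma/2$ and $\varepsilon\le c_{m+1}/\Delta$. For a word $\sigma=\sigma^1\cdots\sigma^m$ with $\sigma^i\in[q]^T$, define
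$$F_i(x)=\frac{c_i-\psi_{\sigma^i}(x^i)}{\Delta},\qquad i=1,\dots,m.$$
By Lemma 7(i), assumptions (B1)–(B4) hold.

*Step 2: A query reveals nothing beyond its first wrong letter.* Put $\tau(x)=\tau(x^1)\cdots\tau(x^m)$. Suppose that $\tau(x)\ne\sigma$, and that the first disagreement lies in $\sigma^i$. By Lemma 7,
$$F_i(x)>c_{i+1}/\Delta\ge\varepsilon,\qquad F_j(x)<c_j/\Delta\le c_{i+1}/\Delta\quad(j>i).$$
So $x$ is not an $\varepsilon$-solution, and $I(x)\subset\{1,\dots,i\}$. By Lemma 7(ii), the answer at $x$ depends only on $x$ and the letters of $\sigma$ up to and including the first disagreement.

*Step 3: Counting queries.* Fix a deterministic algorithm that makes at most $N\le(1-3/q)mT$ queries. We may assume that its output lies in $K$. Call its queries, followed by its output, its *trials*.

For a word $v$ of length less than $mT$, run the algorithm on some $\sigma$ extending $v$, until the first trial $x$ for which $\tau(x)$ extends $v$. Let $\pi(v)$ be the letter of $\tau(x)$ following $v$. If there is no such trial, put $\pi(v)=1$. By Step 2, all answers received before that trial are determined by $v$. Thus $\pi(v)$ does not depend on the chosen extension.

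Call position $t$ a *hit* if the $t$th letter of $\sigma$ is $\pi(\sigma|(t-1))$, and a *miss* otherwise. Suppose the algorithm succeeds on $\sigma$. Its output $x$ then has $\tau(x)=\sigma$, so the trial defining $\pi$ exists for every proper prefix of $\sigma$. Each miss is therefore the first disagreement of some query with $\sigma$. Different misses correspond to different queries. So there are at most $N$ misses, and at least $3mT/q$ hits.

For uniformly random $\sigma$, the expected number of hits is $mT/q$. By Markov's inequality, the algorithm succeeds with probability at most $1/3$. Averaging over the internal randomness shows that every randomized algorithm with at most $N$ queries succeeds with probability at most $1/3$ on some $\sigma$. □

## 5 The oracle complexity

**Theorem 3** *Under (B1)–(B4), the following statements hold for both the deterministic and the randomized complexity.*

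(i) *There is an absolute constant $c$ such that, uniformly for $n\ge2$, $m\ge1$ and $0<\varepsilon\le n^{-c}$,*
$$N_{\rm res}(n,m,\varepsilon)=\Theta\!\left(\frac{n\ln(1/\varepsilon)}{\ln(2+n/m)}\right).$$

(ii) *If $n/m\to\infty$ and $\ln(1/\varepsilon)/\ln n\to\infty$, then*
$$N_{\rm res}(n,m,\varepsilon)=(1+o(1))\,\frac{n\ln(1/\varepsilon)}{\ln(n/m)}.$$

(iii) *If $n\to\infty$, $m=o(n/\ln n)$ and $\ln(1/\varepsilon)/\ln n\to\infty$, then*
$$N_{\rm jac}(n,m,\varepsilon)=(1+o(1))\,\frac{n\ln(1/\varepsilon)}{\ln n}.$$

*Proof* Put $r=n/m$. Since $N^{\rm ran}\le N^{\rm det}$, we need deterministic upper bounds and randomized lower bounds.

*Step 1: Upper bounds.* For large $r$, apply Theorem 1(i) with $s=r/\ln r$. Then $6ms=6n/\ln r$ and $\delta=\ln r-O(\ln\ln r)$. This gives the upper bound in (ii), and in (i) when $r$ exceeds an absolute constant.

For bounded $r$, use the center of gravity method on $C$ with the cuts $\{g\ge0\}$ from (1). Each cut retains the set $S$ of Lemma 4. By Grünbaum's inequality [6], it retains at most a fraction $1-1/e$ of the current volume. So $O(n\ln(1/\varepsilon))$ queries suffice.

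For (iii), apply Theorem 1(ii) with $s=n/\ln^3n$. Then $P=o(n)$ and $\delta=(1+o(1))\ln n$. The last term of the bound is $o(n\ln(1/\varepsilon)/\ln n)$.

*Step 2: Lower bounds in (ii) and (iii).* Fix $k,q$, and apply Theorem 2 with
$$\nu=\Big\lfloor\frac r{k+1}\Big\rfloor,\qquad R=\Big\lfloor\frac{\ln(1/\varepsilon)-\ln(2B\sqrt n)}{\ln(2B^2r)}\Big\rfloor .$$
This is allowed because $d\le r$. Under the hypotheses of (ii), $R=(1+o(1))\ln(1/\varepsilon)/\ln r$ and $m\nu=(1+o(1))n/(k+1)$. Therefore
$$\liminf\frac{N^{\rm ran}_{\rm res}(n,m,\varepsilon)\,\ln r}{n\ln(1/\varepsilon)}\ge\Big(1-\frac3q\Big)\frac k{k+1}.$$
Since $k$ and $q$ are arbitrary, (ii) follows. For (iii), use the same argument with a single hard component, so that $n$ replaces $r$, and apply the Jacobian statement of Theorem 2.

*Step 3: Lower bound in (i).* Take $k=1$ and $q=6$, so that $B$ is an absolute constant. Use $m_0=\min\{m,\lfloor n/2\rfloor\}$ hard components and $\nu=\lfloor n/(2m_0)\rfloor$. Then $m_0d\le n$, $m_0\nu\ge n/4$ and $d\le2+r$. Define $R$ as in Step 2, with $2+r$ in place of $r$. If $c$ is large enough and $\varepsilon\le n^{-c}$, then $R\ge1$ and $R=\Omega(\ln(1/\varepsilon)/\ln(2+r))$. Theorem 2 gives $N^{\rm ran}_{\rm res}>nR/8$. □

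**Remark 2** In the regime of (iii), working only with the components active in the residual $p$, as in [15], costs a factor $(1+o(1))\ln n/\ln(n/m)$. This factor tends to $1$ for $m=n^{o(1)}$ and is unbounded for $m=\lfloor n/\ln^2n\rfloor$.

**Remark 3** The lower bounds concern the worst set $K$, and particular sets can be much easier. Suppose $C$ is a polytope with $V$ vertices. Each $G_j$ is quasiconcave, so it attains its minimum on $C$ at a vertex. Querying the vertices can then replace the first phase in Theorem 1(ii), and $V+O(m\ln(1/\varepsilon))$ Jacobian queries suffice.

## 6 Conclusion

We have determined the worst-case number of queries to $F$ needed to solve the quasilinear split feasibility problem to high accuracy, for compact domains, a known convex equilibrium set and nonzero gradients. With the oracle of [15], quasilinearity saves a factor of order $\ln(2+n/m)$ over the center of gravity bound, and no algorithm saves more. In the regime of Theorem 3(ii) the leading constant is $1$, with or without randomization.

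The bounds do not count the work of solving the equilibrium problem or of computing barycenters. The sharp complexity for the Jacobian oracle remains open when $m$ is of order $n/\ln n$ or larger.
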